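# Exact Simulation of a Smooth Oracle by Proximal Gradient Steps with Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we show that every deterministic first-order algorithm for smooth unconstrained minimization, adaptive or not, can be run unmodified on a composite objective $F=f+g$. Here $f$ has a Lipschitz gradient with known constant, and $g$ is closed, proper and convex. We construct a simulator that answers the $k$th value-and-gradient query using $O(\log k)$ proximal gradient steps. Its answers are exactly those of one smooth function, the infimal convolution of $F$ with a nearly quadratic kernel built during the run. This function has the same minimizers and optimal value as $F$, and it is (strongly) convex whenever $F$ is. Worst-case guarantees for smooth problems therefore carry over, with rescaled constants and without any error analysis. We then determine when the logarithm is needed. If each answer must agree with only one earlier answer, a constant number of steps suffices. If it must agree with two, every deterministic simulator based on such kernels needs $\Omega(N\log N)$ gradient evaluations for $N$ queries in the worst case.

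**Index Terms**—Composite Optimization, Proximal Algorithms, Black-Box Reductions, Infimal Convolution, Oracle Complexity.

## I. INTRODUCTION

Most first-order methods are first designed for smooth unconstrained problems, and are later adapted to constraints and nonsmooth regularizers. The usual adaptation replaces the gradient by the generalized gradient mapping, as in FISTA [2]. This mapping is not a gradient, so the original convergence proof no longer applies. Fazlyab, Ribeiro, Morari and Preciado [1] point out this difficulty. They address it with a Linear Matrix Inequality (LMI) that certifies rates for linear systems in feedback with the gradient mapping. Our goal is to remove the need for a second analysis, also for algorithms that are not linear systems, such as line-search, restart and quasi-Newton methods.

Several recent works transfer results for methods with predetermined coefficients. Li, Lestas and Nagahara [4] partially resolve a conjecture from [3]: they construct projected variants of time-invariant methods whose rates are certified by Integral Quadratic Constraints (IQCs). Bok and Altschuler [5] turn certain proofs for fixed-step methods into candidate proofs for proximal variants, whose sign conditions are then checked method by method. Exactly optimal proximal methods are given in [6], [7]. All of these use one proximal step per iteration and are preferable where they apply. None treats an arbitrary adaptive algorithm.

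Another approach applies the smooth algorithm to an envelope of the objective. The forward-backward envelope [8] can be evaluated exactly, but its gradient involves the Hessian of $f$, and it need not be convex unless $f$ is quadratic. The Moreau envelope preserves convexity but can only be evaluated approximately, so each outer algorithm needs its own error analysis [9]–[11].

The closest earlier work is by Kerger, Molinaro, Jiang and Basu [12]. They modify the replies of an inexact oracle online so that these agree with a nearby convex function, which transfers arbitrary algorithms up to an additive error that grows with the number of queries. We take the idea of online consistency from them. It has a precedent in the backward error analysis of the Lanczos method [13].

In this paper, we absorb the computational errors into the smoothing kernel and leave the objective unchanged (Section II). Changing the kernel moves neither the minimizers nor the optimal value, so no error term appears, even in an infinite run. We show that $O(\log k)$ proximal gradient steps make the $k$th answer exact while preserving all earlier answers (Theorem 1). This reduces composite to smooth minimization for all deterministic algorithms. The overhead does not depend on the dimension, the condition number or the target accuracy. Finally, we show that the overhead can be made constant for proofs that compare each query with one earlier query. With two such comparisons, the logarithm is unavoidable for simulators of this type (Section IV).

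**Notation and Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The class $\mathcal F(m,L)$ consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $m=0$ means convex. The conjugate of $\Psi$ is $\Psi^*$. A closed proper convex function is $m$-strongly convex with $m>0$ if and only if its conjugate has a $(1/m)$-Lipschitz gradient. The proximal operator is
$$\Pi_{g,\alpha}(w)=\arg\min_x\Big\{g(x)+\tfrac1{2\alpha}\|x-w\|^2\Big\}.$$
Both $\Pi_{g,\alpha}$ and $I-\Pi_{g,\alpha}$ are nonexpansive. See [15] for these facts.

## II. COMPOSITE PROBLEMS AS SMOOTH PROBLEMS

We consider the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ has an $L_f$-Lipschitz gradient and $g$ is closed, proper and convex. We assume convexity of $f$ or $F$ only where stated, and we write $\partial F=\nabla f+\partial g$. The constant $L_f$ is known, and $\nabla f$, $\Pi_{g,\alpha}$ and $F$ can be evaluated separately.

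**Example 1 (The gradient mapping is not a gradient)** Let $f(x)=\frac12(x_1+x_2)^2$ on $\mathbb R^2$, and let $g$ be the indicator function of $\{x_2=0\}$. The gradient mapping is
$$\phi(y)=\tfrac1\alpha\big(y-\Pi_{g,\alpha}(y-\alpha\nabla f(y))\big)=(y_1+y_2,\ y_2/\alpha).$$
Its Jacobian is not symmetric, so $\phi$ is not the gradient of any function.

### A. Kernel Envelopes

Smoothing by infimal convolution is classical [14], [15]. We use it with a family of kernels, which we describe through their conjugates.

**Definition 1** Let $\alpha>0$ and $0<\varepsilon<1$. An *admissible kernel* is a function $\Psi(s)=\frac\alpha2\|s\|^2+\psi(s)$ such that $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla\psi$ is $\varepsilon\alpha$-Lipschitz. The associated *envelope* is
$$F_\Psi(y)=\min_x\{F(x)+\Psi^*(y-x)\}.\tag{2}$$

The choice $\psi=0$ gives the Moreau envelope. The optimality condition for (2) is
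$$s\in\partial F(x),\qquad y=x+\nabla\Psi(s).\tag{3}$$
Except in Theorem 3, we assume that
$$\alpha L_f\le\tfrac1{16},\qquad \varepsilon\le\tfrac1{16}.\tag{4}$$
The next proposition shows that any admissible kernel can serve in place of the quadratic one.

**Proposition 1 (Properties of envelopes)** Assume (4), and let $\Psi$ be admissible. For each $y$, the system (3) has a unique solution $(x,s)$, and the following hold.

(i) The function $F_\Psi$ has a $(2/\alpha)$-Lipschitz gradient, and
$$F_\Psi(y)=F(x)+\langle s,y-x\rangle-\Psi(s),\qquad\nabla F_\Psi(y)=s.\tag{5}$$

(ii) We have $F(x)\le F_\Psi(y)\le F(y)$. The functions $F$ and $F_\Psi$ have the same infimum, minimizers and stationary points.

(iii) If $F$ is $m$-strongly convex with $m\ge0$, then
$$F_\Psi\in\mathcal F\Big(\frac{m}{1+(1+\varepsilon)\alpha m},\ \frac1{(1-\varepsilon)\alpha}\Big).$$
Moreover, $\|x-x_*\|\le(1-\varepsilon^2)^{-1/2}\|y-x_*\|$ for every minimizer $x_*$.

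All proofs are given in the Appendix.

### B. Simulators

A *simulator* receives queries $y_1,y_2,\dots$, each of which may depend on the earlier answers. It answers $y_k$ with a value $V_k$ and a vector $s_k$, which we call a slope. The answer is *exact for* $\Psi$ if
$$V_k=F_\Psi(y_k),\qquad s_k=\nabla F_\Psi(y_k).$$

In the feedback interconnection of [1], [3], the simulator takes the place of the static nonlinearity $\phi$. If all its answers are exact for one kernel, its input-output pairs are those of a true gradient. They then satisfy every IQC that is valid for the corresponding function class, whatever the memory of that IQC.

## III. EXACT SIMULATION

For a kernel fixed in advance, finitely many proximal gradient steps generally solve (3) only approximately. We therefore compute an approximate solution and then alter the kernel so that this solution becomes exact.

### A. Two Elementary Operations

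Given a query $y$, a kernel $\Psi$ and a guess $c$ for the slope, one *step* computes
$$\begin{aligned}v&=y-\nabla\Psi(c),& w&=v-\alpha(\nabla f(v)-c),\\ x&=\Pi_{g,\alpha}(w),& s&=\tfrac1\alpha(w-x)+\nabla f(x).\end{aligned}\tag{6}$$
This is a proximal gradient step on $F-\langle c,\cdot\rangle$, followed by one more gradient evaluation. Its output always satisfies $s\in\partial F(x)$.

**Lemma 1** Assume (4), and let $\Psi$ be admissible. The system (3) has a unique solution, whose slope $\sigma$ is $(2/\alpha)$-Lipschitz in $y$. One step from $c$ gives
$$\|s-\sigma\|\le\tfrac16\|s-c\|.\tag{7}$$
After $J\ge1$ steps from $c$, each started from the preceding slope,
$$\|s-\sigma\|\le7^{-J}\|c-\sigma\|,\qquad\|y-x-\nabla\Psi(s)\|\le\tfrac87\,7^{-J}\alpha\|c-\sigma\|.\tag{8}$$

The second operation changes a kernel locally. The *patch* with center $\bar s$, radius $r>0$, value $b$ and gradient $e$ is
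$$P(s)=\big(b+\langle e,s-\bar s\rangle\big)\Big(1-\frac{\|s-\bar s\|^2}{r^2}\Big)_+^2.\tag{9}$$

**Lemma 2** The patch satisfies $P(\bar s)=b$ and $\nabla P(\bar s)=e$. Both $P$ and $\nabla P$ vanish where $\|s-\bar s\|\ge r$. The gradient $\nabla P$ is Lipschitz with constant $8|b|/r^2+8\|e\|/r$.

### B. The Simulator

A patch preserves the earlier answers if it does not reach their slopes. By Lemma 2, the residual must then be small relative to the distance from the new slope to the nearest earlier one. This distance can be arbitrarily small, and even zero, so no accuracy schedule fixed in advance is enough.

A warm start from the nearest earlier slope would give the required accuracy, but we do not know which slope that is. The search below finds an equally good start in logarithmically many steps. Its pivot rule is the majority-ball rule used in robust estimation, which goes back to [16].

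Let $\Psi_0=\frac\alpha2\|\cdot\|^2$ and $S_k=\{0,s_1,\dots,s_{k-1}\}$. On receiving $y_k$, the simulator does the following. All steps (6) use $y=y_k$ and $\Psi=\Psi_{k-1}$.

1. *Search.* Set $S=S_k$, and repeat the following round until $S$ is empty.
   - Among closed balls that are centered in $S$ and contain more than half of $S$, choose one of least radius. Let $c$ be its center.
   - Take one step from $c$ to obtain $s$, and set $D=\|s-c\|$.
   - Replace $S$ by $\{p\in S:\|p-s\|<D/3\}$.

2. *Refine.* Start from the slope $s$ of a round with least $D$. Take $J_k=\lceil\log_7(11k(k+1)/\varepsilon)\rceil$ steps to obtain $(x_k,s_k)$.

3. *Patch.* Set $e_k=y_k-x_k-\nabla\Psi_{k-1}(s_k)$ and $r_k=\operatorname{dist}(s_k,S_k)$. Let $P_k$ be the patch with center $s_k$, radius $r_k$, value $0$ and gradient $e_k$. If $r_k=0$, let $P_k=0$. Set $\Psi_k=\Psi_{k-1}+P_k$.

4. *Answer* with $s_k$ and $V_k=F(x_k)+\langle s_k,y_k-x_k\rangle-\Psi_k(s_k)$.

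**Theorem 1 (Main Result)** Consider problem (1), and assume (4). For every finite or infinite sequence of adaptively chosen queries, there is one admissible kernel $\Psi$ for which all answers of the simulator are exact. For each $k$, the pair $(x_k,s_k)$ solves (3) at $y_k$ for this kernel. The $k$th query uses one evaluation of $F$ and at most
$$\lfloor\log_2k\rfloor+1+\big\lceil\log_7\big(11k(k+1)/\varepsilon\big)\big\rceil\tag{10}$$
steps.

For example, with $\varepsilon=1/16$, each of the first million queries takes at most $37$ steps. The bound concerns oracle calls. The simulator also stores $O(k)$ vectors and performs arithmetic that is polynomial in $k$ and $d$.

### C. Transfer of Convergence Results

Taking $\alpha=1/(16L_f)$ and $\varepsilon=1/16$ in Theorem 1 and Proposition 1 gives the reduction.

**Corollary 1** Let $F$ be $m$-strongly convex with $0\le m\le L_f$, and let $x_*$ be a minimizer. Run any deterministic algorithm that uses value-and-gradient queries against the simulator. The run coincides with the run of that algorithm on a function $\tilde F\in\mathcal F(0.9m,18L_f)$. This function satisfies $\tilde F\le F$ and has the same minimizers and optimal value as $F$. For all $k$,
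$$\begin{aligned}F(x_k)-F(x_*)&\le\tilde F(y_k)-\tilde F(x_*),\\ \operatorname{dist}(0,\partial F(x_k))&\le\|\nabla\tilde F(y_k)\|,\\ \|x_k-x_*\|&\le1.01\,\|y_k-x_*\|.\end{aligned}\tag{11}$$
The first $N\ge2$ queries use $O(N\log N)$ steps.

Thus, any bound on the right-hand sides of (11) that holds throughout the smooth class is also a bound for the composite problem. The bound may be exponential or subexponential, and we need not know how it was proved. Since one function accounts for the whole run, asymptotic statements such as convergence of the iterates transfer too. The simulator never uses $m$, so an algorithm that adapts to unknown strong convexity keeps this ability.

If $F$ is not convex, the run is exact on a function with a $32L_f$-Lipschitz gradient and the same infimum as $F$. The second inequality in (11) still holds.

The function $\tilde F$ depends on the queries. For a randomized algorithm, guarantees that hold for every realization transfer, but we make no claim about guarantees in expectation.

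## IV. THE COST OF CONSISTENCY

Many convergence proofs compare each query with only a few others. Suppose that each query, when it is made, names some earlier queries as its *parents*. We call a simulator *pairwise exact* if two conditions hold:

- each answer is exact for some admissible kernel;
- for each query and each of its parents, the two answers are exact for a common admissible kernel.

The kernel may depend on the pair. The simulator of Theorem 1 is pairwise exact for every choice of parents.

### A. One Parent

**Theorem 2** Consider problem (1), assume (4), and suppose that each query names at most one parent. There is a deterministic pairwise exact simulator that uses $O(\log(1/\varepsilon))$ steps and one evaluation of $F$ per query. The implied constant is absolute. The simulator also returns the point $x_k$ of (3), and it stores two vectors and one scalar for each potential parent.

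By Proposition 1, the class parameters, minimizers and optimal value of $F_\Psi$ do not depend on the admissible kernel. Theorem 2 therefore preserves every inequality of the smooth class that involves one query, its parent and a minimizer. A proof that uses only such inequalities transfers with constant overhead.

Examples are certificates based on the off-by-one IQC of [3], such as that of the triple momentum method [17], and the analysis of adaptive gradient descent for convex functions in [18]. Proofs that link a query to several earlier ones, such as that of the silver stepsize schedule [19], are covered by Theorem 1.

### B. Two Parents

**Theorem 3** Fix $\alpha>0$, $L>0$ and $0<\varepsilon<1$. There is $\gamma\in(0,1)$, depending only on $\alpha L$ and $\varepsilon$, with the following property.

Consider a deterministic simulator that accesses $f$ through values and gradients. Suppose that it is pairwise exact for $g=0$, all $f\in\mathcal F(0,L)$ on $\mathbb R^2$, and all queries with at most two parents. Then, for every $N\ge2$, there are such an $f$ and $N$ such queries on which it makes at least
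$$(N-1)\Big(\frac{\log(N-1)}{\log(1/\gamma)}-1\Big)\tag{12}$$
oracle calls.

The order of (10) is thus optimal for simulators of kernel envelopes, even on average over the queries. The theorem does not cover reductions that use other kinds of smooth functions.

## V. CONCLUSIONS

We have shown that proximal gradient steps can reproduce exactly the first-order oracle of a smooth function that has the same solutions as a given composite problem. As a result, deterministic algorithms and their worst-case guarantees pass from smooth to composite minimization, at the cost of rescaled constants and a logarithmic factor. For simulators based on admissible kernels, this factor can be removed when each query has one parent, and it is necessary when queries have two. We have not settled whether a different family of smooth functions allows fully consistent simulation with constant overhead.

## APPENDIX

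### A. Proof of Lemma 1

Put $\beta=\alpha L_f$. By (4), $\varepsilon+\beta(1+\varepsilon)\le33/256$. In (6) we have
$$w=y-\nabla\psi(c)-\alpha\nabla f(v),\qquad\alpha s=(w-x)+\alpha\nabla f(x).\tag{13}$$
Let $\Delta$ denote differences between two executions of (6). Then
$$\|\Delta w\|\le\tfrac{17}{16}\|\Delta y\|+\tfrac{33}{256}\alpha\|\Delta c\|,\qquad\alpha\|\Delta s\|\le\tfrac{17}{16}\|\Delta w\|,$$
and hence
$$\|\Delta s\|\le\tfrac17\|\Delta c\|+\big(\tfrac{17}{16}\big)^2\alpha^{-1}\|\Delta y\|.\tag{14}$$
For fixed $y$, the map $c\mapsto s$ is therefore a contraction with factor $1/7$. Let $\sigma$ be its fixed point. The bound (14) shows that $\sigma$ is $(2/\alpha)$-Lipschitz in $y$. The contraction property gives (7) and the first bound in (8).

Let $e=y-x-\nabla\Psi(s)$. By (13),
$$e=\nabla\psi(c)-\nabla\psi(s)+\alpha\big(\nabla f(v)-\nabla f(x)\big),$$
while $v-x=e+\nabla\Psi(s)-\nabla\Psi(c)$. It follows that $\|e\|\le\frac{33}{256}\alpha\|s-c\|+\frac1{16}\|e\|$, so
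$$\|e\|\le\tfrac\alpha7\|s-c\|.\tag{15}$$
In particular, the fixed point yields a solution of (3).

Conversely, let $(\bar x,\bar s)$ solve (3) and take $c=\bar s$. Then (6) gives $v=x=\bar x$ and $s=\bar s$. Thus $\bar s=\sigma$, and the solution is unique.

Finally, the last of $J$ steps from $c$ changes the slope by at most $\frac87\,7^{-(J-1)}\|c-\sigma\|$. With (15), this gives the second bound in (8). ∎

### B. Proof of Proposition 1

We have $\Psi\in\mathcal F((1-\varepsilon)\alpha,(1+\varepsilon)\alpha)$, and hence
$$\Psi^*\in\mathcal F\Big(\frac1{(1+\varepsilon)\alpha},\frac1{(1-\varepsilon)\alpha}\Big),\qquad\min\Psi^*=\Psi^*(0)=0.$$
By (4), the objective in (2) is strongly convex in $x$. Its minimizer is characterized by $\nabla\Psi^*(y-x)\in\partial F(x)$, which is (3).

(i) The value in (5) follows from the Fenchel–Young equality. Using the same $x$ in (2) at another point $y'$ gives
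$$F_\Psi(y')\le F_\Psi(y)+\langle s,y'-y\rangle+\frac{\|y'-y\|^2}{2(1-\varepsilon)\alpha}.$$
Exchange $y$ and $y'$, and use the Lipschitz continuity of the slope from Lemma 1. This gives $F_\Psi(y')=F_\Psi(y)+\langle s,y'-y\rangle+O(\|y'-y\|^2)$, which proves (i).

(ii) The inequalities follow from $\Psi^*\ge0=\Psi^*(0)$. They imply that the infima agree and that minimizers of $F$ minimize $F_\Psi$. By (3), $s=0$ if and only if $0\in\partial F(y)$. In that case $x=y$ and $F_\Psi(y)=F(y)$. This proves the remaining claims.

(iii) The function $F_\Psi$ is convex with conjugate $F^*+\Psi$. This conjugate is $(1-\varepsilon)\alpha$-strongly convex. If $m>0$, it has a gradient that is Lipschitz with constant $1/m+(1+\varepsilon)\alpha$. This gives the stated class.

Since $\langle s,x-x_*\rangle\ge0$ and $y-x_*=x-x_*+\alpha s+\nabla\psi(s)$, we also have
$$\|y-x_*\|\ge\sqrt{\|x-x_*\|^2+\alpha^2\|s\|^2}-\varepsilon\alpha\|s\|\ge\sqrt{1-\varepsilon^2}\,\|x-x_*\|.$$
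The last step is the Cauchy–Schwarz inequality. ∎

### C. Proof of Lemma 2

Let $u=(s-\bar s)/r$ and $t=\|u\|$. The function $P$ is continuously differentiable and vanishes to first order for $t\ge1$. The values at $\bar s$ are immediate. For $t<1$,
$$\nabla^2P=\frac b{r^2}\big(8uu^\top-4(1-t^2)I\big)+\frac1r\Big(8\langle e,u\rangle uu^\top-4(1-t^2)\big(eu^\top+ue^\top+\langle e,u\rangle I\big)\Big).$$
The first term has norm at most $8|b|/r^2$. The second has norm at most $(12t-4t^3)\|e\|/r\le8\|e\|/r$. ∎

### D. Proof of Theorem 1

We show by induction that $P_k$ vanishes to first order on $S_k$, and that $\nabla P_k$ is Lipschitz with constant $\varepsilon\alpha/(k(k+1))$. These properties for the indices below $k$ make $\Psi_{k-1}$ admissible, so Lemma 1 applies to query $k$. Let $\sigma$ be the exact slope for $y_k$ and $\Psi_{k-1}$, and put $r=\operatorname{dist}(\sigma,S_k)$.

*Length of the search.* Suppose that more than half of $S$ survives a round. Then $D>0$, and the survivors are at distance less than $2D/3$ from each other. By the choice of the pivot, the ball chosen around $c$ has radius less than $2D/3$. Every survivor is at distance more than $2D/3$ from $c$. We obtain two disjoint subsets that each contain more than half of $S$, which is impossible. Since $|S_k|\le k$, there are at most $\lfloor\log_2k\rfloor+1$ rounds. This proves (10).

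*Quality of the search.* Let $c_0$ be the slope passed to the refinement, and let $D_0$ be the value of $D$ in its round. Each $p\in S_k$ is removed in some round, in which $\|p-s\|\ge D/3$. Applying (7) to both rounds gives
$$\|p-\sigma\|\ge\tfrac D3-\tfrac D6\ge\tfrac{D_0}6\ge\|c_0-\sigma\|.$$
Hence $\|c_0-\sigma\|\le r$.

*Size of the patch.* By (8), $\|s_k-\sigma\|\le r/7$, so $r_k\ge6r/7$. Again by (8),
$$\|e_k\|\le\tfrac87\,7^{-J_k}\alpha r\le\tfrac43\,7^{-J_k}\alpha r_k.$$
If $r_k=0$, then $e_k=0$. Otherwise, Lemma 2 shows that $P_k$ vanishes to first order on $S_k$, and that $\nabla P_k$ has Lipschitz constant at most
$$11\cdot7^{-J_k}\alpha\le\frac{\varepsilon\alpha}{k(k+1)}.$$
This completes the induction. In both cases, $y_k=x_k+\nabla\Psi_k(s_k)$.

*The final kernel.* Each $P_k$ vanishes to first order at the origin, and the Lipschitz constants of the $\nabla P_k$ sum to at most $\varepsilon\alpha$. The series $\sum_kP_k$ and $\sum_k\nabla P_k$ therefore converge locally uniformly, and $\Psi=\Psi_0+\sum_kP_k$ is admissible.

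For $j>k$ we have $s_k\in S_j$. Thus $\Psi$ and $\Psi_k$ have the same value and gradient at $s_k$. Since $s_k\in\partial F(x_k)$, the pair $(x_k,s_k)$ solves (3) for $\Psi$. By (5), the answer is exact. ∎

### E. Proof of Theorem 2

By scaling $F$, we may take $\alpha=1$. Let $\eta$ be a sufficiently small absolute multiple of $\varepsilon$, and put $\theta=\eta^3$. All constants in $O(\cdot)$ are absolute.

For $|a-1|\le\theta$, let $\mathrm{Solve}(p,a,c)$ take $\lceil\log_7(2/\eta^4)\rceil$ steps from $c$, with query $p$ and kernel $\frac a2\|\cdot\|^2$. By (8), its output satisfies $\|s-c\|\ge\frac67\|c-\sigma\|$, and hence
$$s\in\partial F(x),\qquad\|p-x-as\|\le\eta^4\|s-c\|.\tag{16}$$
Lemma 1 also shows that, whenever $s\in\partial F(x)$ and $s'\in\partial F(x')$,
$$\|s-s'\|\le2\|(x+as)-(x'+as')\|.\tag{17}$$

*The state.* To each query $y$ we attach a pair $(x,s)$ with $s\in\partial F(x)$, a scalar $a$, and the offset $\delta=y-x-as$. We answer with $s$ and the value $F(x)+\langle s,y-x\rangle-\frac a2\|s\|^2$. By (5), this answer is exact for every admissible $\Psi$ such that
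$$\Psi(s)=\tfrac a2\|s\|^2,\qquad\nabla\Psi(s)=as+\delta.\tag{18}$$
We store $(s,\delta,a)$ and maintain the following invariant. Either $s=\delta=0$ and $a=1$, or $s\ne0$ and
$$A+Z^2\le1,\qquad\text{where }A=\frac{|a-1|}\theta,\quad Z=\frac{3\|\delta\|}{\theta\|s\|}.\tag{19}$$
A *fresh answer* to $y$ is $\mathrm{Solve}(y,1,0)$ with $a=1$. It satisfies the invariant by (16).

*The simulator.* Let $y'$ be a new query. If it has no parent, or if its parent has slope zero, give a fresh answer. Otherwise, let $(s,\delta,a)$ be the state of the parent, and proceed as follows.

1. Compute $(x^\circ,s^\circ)=\mathrm{Solve}(y'-\delta,a,s)$.
2. Obtain $\hat\delta$ by moving $\delta$ toward zero by the distance $\min\{\|\delta\|,\eta\|s^\circ-s\|\}$.
3. Compute $(x',s')=\mathrm{Solve}(y'-\hat\delta,a,s)$. Put $D=\|s'-s\|$ and $t=D/\|s\|$.
4. If $t>\eta$, give a fresh answer. If $t\le\eta$, answer with $(x',s')$ and
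$$a'=1+(1-t^2)(a-1)+\frac{2\langle\delta,s'-s\rangle}{\|s'\|^2}.\tag{20}$$

At most three calls to Solve are made, which gives the stated cost.

Let $e=y'-\hat\delta-x'-as'$, so that $\|e\|\le\eta^4D$. By (16) and (17),
$$\|s'-s^\circ\|=O(\eta)\big(D+\|s^\circ-s\|\big).$$
Hence $D/2\le\|s^\circ-s\|\le2D$, and therefore
$$\|\hat\delta-\delta\|\le2\eta D,\qquad\|\hat\delta\|\le(\|\delta\|-\eta D/2)_+.\tag{21}$$

*The invariant when $t\le\eta$.* We have $\|s'\|\ge(1-t)\|s\|$. The last term of (20) is thus at most $\theta Zt$ in absolute value, and so
$$A'\le(1-t^2)A+Zt,\qquad|a'-a|\le\theta t(t+Z).$$
The new offset is $\delta'=\hat\delta+e-(a'-a)s'$. By (21),
$$Z'\le\frac{\big(Z-\frac{3t}{2\eta^2}\big)_+}{1-t}+4\eta t+3t(t+Z).$$

Suppose that the positive part is nonzero. Since $Z\le1$ and $\eta$ is small, we get $Z'\le Z-t$. Then $Z'^2\le Z^2-Zt$, and so $A'+Z'^2\le A+Z^2\le1$.

If the positive part is zero, then $Z'\le7\eta(t+Z)$, and
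$$\begin{aligned}A'+Z'^2&\le(1-t^2)(1-Z^2)+Zt+98\eta^2(t^2+Z^2)\\&\le1-\big(\tfrac12-99\eta^2\big)(t^2+Z^2)\le1.\end{aligned}$$

*A common kernel when $t\le\eta$.* Add to $\frac a2\|\cdot\|^2$ the patch with center $s$, radius $\|s\|$, value $0$ and gradient $\delta$. The result satisfies (18) for the parent. The gradient of this patch is $3\theta$-Lipschitz. At $s'$, the result therefore has value and gradient
$$\tfrac a2\|s'\|^2+\langle\delta,s'-s\rangle+O(\theta D^2)\quad\text{and}\quad as'+\delta+O(\theta D).$$
The new answer requires the value $\frac{a'}2\|s'\|^2$ and the gradient $as'+\hat\delta+e$. By (20) and (21), the discrepancies are $O(\theta D^2)$ and $O(\eta D)$, respectively.

If $D>0$, remove them with a patch of radius $D$ at $s'$. Since $D\le\|s'\|$, this patch does not disturb $s$ or the origin. By Lemma 2, the resulting $\nabla\psi$ is $O(\eta)$-Lipschitz.

*A common kernel for a fresh answer.* Let $(x'',s'')$ be the fresh answer. Suppose first that it was given because $t>\eta$. Then $\|s\|<D/\eta$ and $\|s'\|\le2D/\eta$. Applying (17) with $a=1$ gives
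$$\|s'-s''\|\le2\big(\|\hat\delta\|+\|e\|+\theta\|s'\|+\eta^4\|s''\|\big).$$
Using $\|s''\|\le\|s'\|+\|s'-s''\|$, we obtain $\|s'-s''\|=O(\eta^2D)$. It follows that
$$\|s''-s\|\ge\tfrac D2\ge\tfrac\eta6\max\{\|s\|,\|s''\|\}.$$
The inequality between the outer terms also holds when the parent has $s=0$. A missing parent can be treated as one with $s=0$.

Starting from $\frac12\|\cdot\|^2$, impose (18) at each nonzero $p\in\{s,s''\}$ by a patch of radius $\eta\|p\|/6$. Neither patch disturbs the other slope or the origin. By (19), the patch at $p$ has value $O(\theta\|p\|^2)$ and gradient $O(\theta\|p\|)$. Lemma 2 shows that $\nabla\psi$ is Lipschitz with constant $O(\theta/\eta^2)=O(\eta)$.

In all cases, the choice of $\eta$ makes the kernel admissible. ∎

### F. Proof of Theorem 3

We use a resisting oracle in the sense of [16]. Each query splits an interval of slopes, and we force an error that makes $\nabla\Psi$ steeper on one of the two parts.

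By scaling, take $\alpha=1$, and let $\beta=\min\{L,1\}$. Fix two $C^2$ functions $\Phi$ and $\chi$ with support in $(-1,1)$. We require that $0\le\chi\le1$, and that $\Phi(t)=t$ and $\chi(t)=1$ for $|t|\le1/2$. Set
$$\kappa=\frac{\beta}{8\max\{1,\|\Phi''\|_\infty\}},\qquad\lambda_0=\frac{1-\varepsilon}2,\qquad\gamma=\frac{\lambda_0\kappa}4,\qquad\tau=\frac\beta8\Big(\frac{\lambda_0}{16}\Big)^N.$$
If the simulator ever exceeds $N^2$ calls in the construction below, then (12) holds. We therefore assume that it does not.

*The functions.* For a large $K$, consider
$$f(\xi,z)=\frac\beta4\xi^2+\frac{z^2}{2K^{3/2}}+\sum_{j=1}^{N^2+N}\chi\Big(\frac zK-2j\Big)h_j(\xi).\tag{22}$$
Each $h_j$ is $C^2$, is supported in an interval of length at most $2$, and satisfies $|h_j''|\le\beta/8$. Uniformly over such choices,
$$f_{\xi\xi}\in\big[\tfrac{3\beta}8,\tfrac{5\beta}8\big],\qquad f_{\xi z}=O(K^{-1}),\qquad f_{zz}=K^{-3/2}+O(K^{-2}).$$
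For large $K$, the function $f$ is thus strongly convex and belongs to $\mathcal F(0,\beta)$.

The function $h_j$ affects only the strip $|z-2jK|<K$. In the *core* $|z-2jK|\le K/2$ of this strip,
$$\nabla f(\xi,z)=\big(u_j(\xi),\,K^{-3/2}z\big),\qquad u_j(\xi)=\tfrac\beta2\xi+h_j'(\xi).$$
We take $K$ so large that the second component is at most $\tau$ in absolute value in every core.

Initially all $h_j$ are zero. Each query is placed on the center line of a strip that contains no earlier query or oracle call. While that query is handled, only the corresponding $h_j$ is changed, and all earlier oracle replies are preserved. The answers must therefore be pairwise exact for the current $f$ after each query.

*Consequences of exactness.* Let $x_k$ be the unique point with $\nabla f(x_k)=s_k$, and put $\ell_k=y_k-x_k$. By (3), $\ell_k=\nabla\Psi(s_k)$ for every kernel for which answer $k$ is exact. Monotonicity of $\nabla f$ gives
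$$(1-\varepsilon)\|s_k\|^2\le\langle s_k,\ell_k\rangle\le\langle\nabla f(y_k),\ell_k\rangle.$$
Since $\|\ell_k\|\le2\|s_k\|$, it follows that $\|\ell_k\|\le4\|\nabla f(y_k)\|/(1-\varepsilon)$.

The first coordinates of our queries will be at most $2/\beta+3$ in absolute value. For large $K$, the point $x_k$ therefore lies in the core of the strip of $y_k$, and later changes do not move it.

Let $p_k$ and $q_k$ be the first coordinates of $s_k$ and $\ell_k$, and set $p_0=q_0=0$. If $i=0$ or $i$ is a parent of $k$, admissibility gives
$$|(q_k-q_i)-(p_k-p_i)|\le\varepsilon|p_k-p_i|+2\tau.\tag{23}$$

*The intervals.* The first query has first coordinate $1$, and its strip is left unchanged. Then $1=2p_1/\beta+q_1$, and (23) gives $\beta/8\le p_1\le1$.

After query $k$, we keep two indices $i,i'$ that satisfy (23), with $0\le p_i<p_{i'}\le1$ and
$$W:=p_{i'}-p_i\ge\tfrac\beta8(\lambda_0/16)^{k-1}.\tag{24}$$
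We begin with $(i,i')=(0,1)$. Let $\Lambda$ be the affine function through $(p_i,q_i)$ and $(p_{i'},q_{i'})$, and let $\lambda$ be its derivative. By (24), $\tau\le\lambda_0W/16$. Hence (23) gives
$$\lambda_0\le\lambda\le2.\tag{25}$$

*The next query.* Name the nonzero indices among $i,i'$ as parents. Let $p_{\rm mid}=(p_i+p_{i'})/2$. Query in a new strip $j$, with first coordinate
$$Y=2p_{\rm mid}/\beta+\Lambda(p_{\rm mid}).$$
Let $\bar\xi$ be the solution of $\xi+\Lambda(u_j(\xi))=Y$, and put $\bar p=u_j(\bar\xi)$. We maintain an interval $[\bar\xi-\rho,\bar\xi+\rho]$ on which $h_j''=0$. It contains the first coordinate of no oracle call in this strip. Initially $\bar p=p_{\rm mid}$ and $\rho=W$.

A *move* adds $\pm\kappa\rho^2\Phi((\xi-\bar\xi)/\rho)$ to $h_j$. On the middle half of the interval, this adds $\pm\kappa\rho$ to $u_j$. It therefore shifts $\bar p$ and $\bar\xi$ by
$$\pm\frac{\kappa\rho}{1+\lambda\beta/2}\qquad\text{and}\qquad\mp\frac{\lambda\kappa\rho}{1+\lambda\beta/2},\tag{26}$$
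respectively. The second shift has magnitude between $2\gamma\rho$ and $\rho/4$. The move then replaces $\rho$ by $\gamma\rho$.

The new interval lies in the middle half of the old one, strictly on one side of the old center. The second derivatives of different moves are thus never nonzero at the same point, so $|h_j''|\le\beta/8$ is preserved. A move changes no earlier oracle reply.

Before replying to each oracle call in this strip, make a move whose new interval excludes the first coordinate of the call. Suppose that the simulator answers after $t$ calls, and let $p$ be the first coordinate of its slope. At this time $\rho\ge\gamma^tW$. Make one final move. By (26), its sign can be chosen so that
$$|p-\bar p|\ge\tfrac12\kappa\gamma^tW.$$
The total shift of $\bar p$ is at most $\kappa W/(1-\gamma)\le W/4$.

*The forced error.* Let $q$ be the first coordinate of $\ell$ for this answer. Then
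$$u_j^{-1}(p)+q=Y=u_j^{-1}(\bar p)+\Lambda(\bar p).\tag{27}$$
Both $u_j^{-1}$ and $\Lambda$ are increasing, so
$$|q-\Lambda(p)|\ge\lambda|p-\bar p|\ge2\gamma^{t+1}W.\tag{28}$$

We next check that $p$ lies well inside the interval. If $p\le\bar p$, then $p\le p_{i'}-W/4$, and (27) gives $q\ge\Lambda(\bar p)\ge q_i+\lambda_0W/4$. On the other hand, (23) gives $q-q_i\le2(p-p_i)_+ +2\tau$. Hence $p-p_i\ge\lambda_0W/16$. The case $p>\bar p$ is symmetric. Thus $p$ splits the interval into two parts of length at least $\lambda_0W/16$, and either part preserves (24).

Keep the left part if $q>\Lambda(p)$, and the right part otherwise. By (28), the derivative $\lambda$ increases by at least $2\gamma^{t+1}$.

*Conclusion.* Let $t_k$ be the number of calls made for query $k$. The bounds (25) hold throughout, so
$$\sum_{k=2}^N\gamma^{t_k+1}\le1.$$
By the inequality of arithmetic and geometric means, the average of $t_2,\dots,t_N$ is at least $\log(N-1)/\log(1/\gamma)-1$. The simulator is deterministic, and all oracle replies agree with the final $f$. It therefore makes these same calls on that function and these queries, which proves (12). ∎

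## References

[1] M. Fazlyab, A. Ribeiro, M. Morari, and V. M. Preciado, "A dynamical systems perspective to convergence rate analysis of proximal algorithms," in *Proc. Allerton Conference*, 2017.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[4] M. Li, I. Lestas, and M. Nagahara, "First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts," arXiv:2503.13965, 2025.

[5] J. Bok and J. M. Altschuler, "Optimized methods for composite optimization: a reduction perspective," arXiv:2506.23756, 2025.

[6] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704, 2023.

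[7] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[8] L. Stella, A. Themelis, and P. Patrinos, "Forward–backward quasi-Newton methods for nonsmooth optimization problems," *Comput. Optim. Appl.*, vol. 67, 2017.

[9] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, 1976.

[10] H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: from theory to practice," *J. Mach. Learn. Res.*, vol. 18, 2018.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration," *SIAM J. Optim.*, vol. 29, 2019.

[12] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, "A universal transfer theorem for convex optimization algorithms using inexact first-order oracles," in *Proc. ICML*, 2024.

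[13] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra Appl.*, vol. 113, 1989.

[14] A. Beck and M. Teboulle, "Smoothing and first order methods: a unified framework," *SIAM J. Optim.*, vol. 22, 2012.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[18] Y. Malitsky and K. Mishchenko, "Adaptive gradient descent without descent," in *Proc. ICML*, 2020.

[19] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.
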